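# How Powerful are Peripheral Subgraphs on Strongly Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

KP-GNN strengthens $K$-hop message passing by encoding the peripheral subgraph of each hop, and thereby separates strongly regular graphs that 3-WL cannot. The framework allows any encoder. On a strongly regular graph, a perfect encoder reads every node except the root. We show that this is still not enough. We construct non-isomorphic strongly regular graphs whose nodes can be matched so that matched nodes have isomorphic neighborhoods and isomorphic non-neighborhoods. The same graphs defeat a much stronger test, which combines $\Omega(\log n)$-dimensional WL with an exact isomorphism oracle for node-labeled peripheral subgraphs with $\Omega(\log\log n)$ roots. Hence the recent $\Theta(\log n)$ bound on the WL dimension of strongly regular graphs survives the addition of this oracle. We then show what the oracle lacks. Every primitive strongly regular graph is determined by one peripheral subgraph and two roots, once tuples of bounded length carry pattern counts of bounded size.

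## 1 Introduction

Feng et al. [1] proved that $K$-hop message passing is bounded by 3-WL. To pass this bound they proposed KP-GNN, in which a node also encodes its *peripheral subgraphs*, the graphs induced on each of its hops. In algebraic graph theory these are called subconstituents. KP-GNN separates the Shrikhande graph from the $4\times4$ Rook's graph, and it separates all graphs in the SR25 dataset. Feng et al. asked whether their implementation distinguishes all distance regular graphs, and left a quantitative analysis open.

For bipartite graphs the question has an uninformative answer. The incidence graphs of two projective planes of the same order have edgeless peripheral subgraphs of the same sizes. The substantial case is that of strongly regular graphs, where the two peripheral subgraphs of a node contain all the other nodes.

The WL dimension of strongly regular graphs was recently shown to be $\Theta(\log n)$ [2, 3]. This rules out encoders that a WL test of fixed dimension can simulate, including the one implemented in [1]. It says nothing about the framework itself, which admits a complete encoder. Such an encoder learns the exact isomorphism type of at least half of the graph in one step. So the basic question remains: *do the peripheral subgraphs determine a strongly regular graph?*

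We prove three results.

1. **Strongly regular graphs are not determined by their peripheral subgraphs.** No KP-GNN with the shortest path distance kernel distinguishes all of them, whatever its encoder.
2. **A perfect encoder saves at most a constant factor in the worst-case WL dimension.** Dimension $\Theta(\log n)$ is still needed when the encoder reads the current WL colors and has $c\log\log n$ roots.
3. **Features on tuples of bounded length are enough.** With them, one peripheral subgraph determines every primitive strongly regular graph.

## 2 Peripheral message passing and its limitation

### 2.1 Notations

Graphs are finite and simple. We write $Q^h_v$ for the set of nodes at distance exactly $h$ from $v$. The peripheral subgraph of $v$ at hop $h$ is $G[Q^h_v]$.

A graph is *strongly regular* with parameters $(n,\Delta,\lambda,\mu)$ if it has $n$ nodes, is $\Delta$-regular, and distinct nodes have $\lambda$ or $\mu$ common neighbors according as they are adjacent or not. It is *primitive* if it and its complement are connected. The *pattern* of a tuple of nodes is the list of equalities and adjacencies among its entries. The bracket $[\,\cdot\,]$ around a statement denotes its truth value.

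### 2.2 The peripheral test

The following test combines higher-order WL with a perfect encoder.

**Definition 1.** *Let $0\le \ell<k$. The $(k,\ell)$-peripheral test colors all node tuples $\bar v$ of length at most $k$, including the empty tuple. The color $\chi_0(\bar v)$ is the pattern of $\bar v$. The color $\chi_{i+1}(\bar v)$ records:*

- *(a) the color $\chi_i$ of each tuple formed from entries of $\bar v$, together with the positions used;*
- *(b) if $|\bar v|<k$, the multiset $\{\!\{\chi_i(\bar v,u)\mid u\in V\}\!\}$;*
- *(c) if $1\le|\bar v|\le\ell$, for every hop $h$, the isomorphism type of $G[Q^h_{v_1}]$ with each node $u$ labeled by $\chi_i(\bar v,u)$.*

*The test distinguishes two graphs if their empty tuples receive different colors in some round.*

The $(k,0)$-test has the power of counting logic with $k$ variables [5, 6]. This is $k$-WL in the numbering of [1] and $(k-1)$-WL in the numbering of [2, 3]. We call the entries of $\bar v$ in rule (c) *roots*. By rule (a), the oracle is applied around each root. The labels also mark all intersections of hops of different roots.

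**Proposition 1.** *If the $(2,1)$-peripheral test does not distinguish two graphs, then no KP-GNN with the shortest path distance kernel does. This holds for any number of hops and layers and any isomorphism-invariant encoder, even one that reads the current node representations.*

Indeed, $\chi_{i+2}(v)$ determines the peripheral subgraphs of $v$ labeled by $\chi_i$. By induction, $\chi_{2l}(v)$ determines the representation of $v$ at layer $l$. Rule (b) for the empty tuple covers the readout.

### 2.3 Limitation of peripheral message passing

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $\ell\ge1$ and $d\ge C^\ell$, there are non-isomorphic strongly regular graphs $G_0,G_1$ with parameters*
$$\big(4^d,\;2^{2d-1}-2^{d-1},\;2^{2d-2}-2^{d-1},\;2^{2d-2}-2^{d-1}\big)$$
*that the $(\lfloor d/3000\rfloor,\ell)$-peripheral test does not distinguish.*

The proof is in Appendices A–C. At $d=2$ this parameter family contains the Shrikhande and Rook's graphs, the motivating example for KP-GNN. Rules (b) and (c) and Proposition 1 give a first consequence.

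**Corollary 1.** *There are infinitely many pairs of non-isomorphic primitive strongly regular graphs with a bijection $v\mapsto v'$ such that $G_0[Q^h_v]\cong G_1[Q^h_{v'}]$ for all $v$ and $h$. No KP-GNN with the shortest path distance kernel distinguishes such a pair from Theorem 1.*

WL of dimension $O(\log n)$ identifies every $n$-node strongly regular graph ([2, Theorem 1.1], [3, Corollary 1.1]). So the dimension in Theorem 1 is optimal up to a constant factor.

**Corollary 2.** *There is a constant $c>0$ such that, for $0\le\ell\le c\log\log n$, the least $k$ for which the $(k,\ell)$-peripheral test distinguishes all non-isomorphic strongly regular graphs with at most $n$ nodes is $\Theta(\log n)$.*

We briefly explain the construction. An isomorphism from $G_0$ to $G_1$ would solve a linear system over $\mathbb F_2$ whose equations sum to $0=1$. Rules (a) and (b) cannot derive this contradiction, because every derivation passes through a tensor of large rank. The main work is to defeat rule (c), and it has two parts.

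First, some of the equations are stored in small *switching sets* of nodes. Every node is adjacent to all of one switching set and to none of another, so each peripheral subgraph misses a whole switching set. Deleting that set makes the two graphs isomorphic.

Second, the node labels must not leak the missing equations. These equations are alternating tensors, whose rank is even. Once the roots are accounted for, one more node contributes rank at most one, and so it reveals nothing.

The choice of kernel matters. Under the graph diffusion kernel, the second hop of every node of our graphs is the whole node set, so a complete encoder is simply handed the whole input.

## 3 Restoring completeness by tuple features

Rule (c) attaches labels to single nodes. We now show that Theorem 1 fails if the labels may sit on tuples of a certain fixed length.

**Definition 2.** *The $c$-profile of a tuple $\bar u$ records, for each $i\le c$ and each pattern, the number of $\bar x\in V^i$ such that $(\bar u,\bar x)$ has that pattern.*

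For $|\bar u|\le c$, the $c$-profile is computed by the $(2c,0)$-test.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $G$ be a primitive strongly regular graph, let $v$ be any node, and let $S$ be a largest one of $Q^1_v,Q^2_v$. Then there is a node $w$ such that, for every graph $G'$, every map $S\cup\{v,w\}\to V(G')$ that preserves the $c$-profiles of all tuples of length at most $c$ extends to an isomorphism $G\to G'$.*

The proof is in Appendix D. It describes almost enough of the outside of $S$ by polynomials of bounded degree in the adjacencies to $S$, and the second root $w$ resolves what is left. Thus a perfect encoder needs WL dimension $\Theta(\log n)$ when it reads node labels, but only $O(1)$ when it reads tuple labels. Theorem 2 concerns expressive power and does not give an efficient encoder.

## 4 Related work

**WL dimension of strongly regular graphs.** The closest results are the logarithmic lower bounds of Novotný [2] and of Dbouk, Germany, Mouawad and Najem [3]; see also [4]. They concern the case $\ell=0$, where [3] obtains a much better constant than ours. Both extend local solutions of an inconsistent linear system, in the tradition of Cai, Fürer and Immerman [5] and Hella [6]. Dbouk et al. use translations inside the fibres of graphs built from affine designs, and Novotný uses a trace identity with a rank bound. Our treatment of rules (a) and (b) is of the same kind. The new parts are the placement of the switching sets and the treatment of rule (c).

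**Constructions and subconstituents.** Our unswitched graphs come from the construction of Wallis [7] and Fon-Der-Flaass [8]. Our switching is related to Godsil–McKay switching [9] and to Orrick's switching of Hadamard matrices [10]. The closure step in Lemma 9 adapts an idea from proof complexity [11]. Cameron, Goethals and Seidel [12] related the spectra of the two subconstituents. West and Zhu [13] proved that strongly regular graphs with at least six nodes are reconstructible from their subgraphs with two nodes deleted. We know of no earlier pair of strongly regular graphs as in Corollary 1.

## 5 Conclusion

Peripheral subgraphs do not determine strongly regular graphs, even when they are encoded perfectly, labeled by WL colors of logarithmic dimension, and taken around an unbounded number of roots. Labels on bounded tuples remove the obstruction. Our examples are far too large for experiments. We do not know whether the range $\ell\le c\log\log n$ is optimal, nor whether KP-GNN distinguishes almost all strongly regular graphs.

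## Appendix A: Construction of the graphs in Theorem 1

In Appendices A–C, vector spaces are over $\mathbb F_2$ unless we are discussing $\pm1$ matrices. The rank of a tensor is the rank of its matrix. We put $q=2^d$, $n=q^2$ and $k=\lfloor d/3000\rfloor$. We take $C$ large enough for all estimates below.

### A.1 The linear data

Let $r=16\ell$ and $Z=\mathbb F_2^{r+1}$. An *index* is a tuple $t=(z,i,W,e)$, where $z\in Z\setminus\{0\}$, $i\in\{0,\dots,\ell\}$, $W$ is a hyperplane of $Z$, and $e\in\mathbb F_2^2$. For each index, take a space $P_t$ of dimension $r+1$ and a hyperplane $V_t\le P_t$, and put $\Phi_t=P_t\setminus V_t$.

Let $P=\bigoplus_tP_t$, and let $P_z$ be the sum of the $P_t$ whose index begins with $z$. Since $\dim P=2^{O(\ell)}$, we have $m:=d-\dim P\ge d/2$. Put $m_0=\lfloor m/1000\rfloor$. Then $4\ell+1\le k\le m_0-2$.

**Lemma 1.** *There is a linear code $\mathcal C\le\mathbb F_2^m$ of dimension at most $m/40+1$ that contains the all-ones word, has minimum distance greater than $m/3$, and on which any $m_0$ coordinate functionals are independent.*

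*Proof.* Generate $\mathcal C$ by the all-ones row and $\lfloor m/40\rfloor$ uniformly random rows. A combination that involves a random row has weight at most $m/3$ with probability at most $e^{-m/18}$. There are at most $2^{0.012m}$ nonempty sets of at most $m_0$ columns, and each sums to zero with probability at most $2^{-\lfloor m/40\rfloor}$. Both union bounds tend to zero. ∎

Define
$$Y_A=P\oplus\mathcal C^*,\qquad Y_B=\mathbb F_2^m/\mathcal C,\qquad Y=Y_A\oplus Y_B,$$
so that $\dim Y=d$. For $1\le j\le m$, let $\bar a_j\in\mathcal C^*$ be the $j$-th coordinate functional, and let $b_j\in Y_B$ be the image of the $j$-th unit vector. Any $m_0$ of the $\bar a_j$ are independent, and so are any $m_0$ of the $b_j$. Also $\sum_j b_j=0$ and $\sum_j\bar a_j\otimes b_j=0$. Moreover,
$$\operatorname{rank}\sum_{j\in T}\bar a_j\otimes b_j\ \ge\ m_0-1\qquad\text{if } m_0\le |T|\le m/2. \tag{1}$$
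To see (1), regard the tensor as the map that zeroes a codeword outside $T$ and then reduces it modulo $\mathcal C$. The first step has rank at least $m_0$. The codewords supported in $T$ form a space of dimension at most one, since two independent ones and their sum would have total weight at most $2|T|\le m$.

Fix a linear surjection $\zeta:Y\to Z$ that vanishes on $Y_A$, and put $K_z=\zeta^{-1}(\{0,z\})$. These subspaces have codimension $r$, contain $Y_A$, and cover $Y$. For $t=(z,i,W,e)$, write $K_t=K_z$. Let $R_t\le Y^*$ be the annihilator of $K_t$, and fix a linear surjection $g_t:Y\to V_t$ with kernel $K_t$.

Choose $\beta_1,\dots,\beta_r\in Y_B$, depending on $t$, that $g_t$ maps to a basis of $V_t$. Put
$$\omega_t=\sum_{i=1}^{r/2}\big(g_t\beta_{2i-1}\otimes\beta_{2i}+g_t\beta_{2i}\otimes\beta_{2i-1}\big),\qquad \omega=\sum_t\omega_t .$$
The $b_j$ span $Y_B$, so $\omega=\sum_jp_j\otimes b_j$ for some $p_j\in P$. With $a_j=p_j+\bar a_j$ we obtain
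$$\sum_{j=1}^m a_j\otimes b_j=\omega. \tag{2}$$
The vectors $a_j,b_j$ are all distinct and lie outside $P$. Let $E=P\cup\{a_j,b_j\mid 1\le j\le m\}$. Then $|E|\le\sqrt q+2d$.

### A.2 The graphs

Inside each $P_z$, choose a copy of $Z\oplus\mathbb F_2^2$ and vectors $\psi_{i,W}$ that are independent modulo this copy. The dimension of $P_z$ allows this. The sets $\psi_{i,W}+e+W$ are disjoint, avoid $0$, and have size $2^r$. Hence there is a permutation $\kappa_z$ of $Y$ that moves only nonzero elements of $P_z$ and satisfies
$$\kappa_z(\Phi_t)=\psi_{i,W}+e+W\qquad\text{for all }t=(z,i,W,e).$$

For each $y\in Y$, choose $z(y)$ with $y\in K_{z(y)}$. On each set $P_z\setminus\{0\}$, let $z(\cdot)$ be constant and different from $z$. Let $\pi_y=\kappa_{z(y)}$, followed by the transposition of $0$ and $b_j$ if $y=a_j$. Then $\pi_y(y)=y$.

Put $\epsilon(y,y')=1$ if $y'\in\Phi_t$ for an index $t=(z(y),i,W,0)$, and $\epsilon(y,y')=0$ otherwise. Let $\tau:Y\times Y\to\mathbb F_2$ be symmetric, zero on the diagonal, and zero whenever an argument lies in $E$. We fix $\tau$ in Lemma 4. For $s\in\{0,1\}$, put
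$$\sigma_s(y,y')=\epsilon(y,y')+\epsilon(y',y)+\tau(y,y')+s\,\big[\{y,y'\}=\{a_1,0\}\text{ or }\{a_1,b_1\}\big].$$

The node set is $V=Y\times Y^*$. The *fibres* are the sets $\{y\}\times Y^*$, and the *switching sets* are $X_t=\Phi_t\times R_t$. Nodes $u=(y,x)$ and $u'=(y',x')$ are adjacent in $G_s$ if $f_s(u,u')=1$, where
$$\begin{aligned}f_s(u,u')={}&x(\pi_y(y')+y)+x'(\pi_{y'}(y)+y')+\sigma_s(y,y')\\&+\sum_t\Big([u\in X_t]\,x'(g_ty')+[u'\in X_t]\,x(g_ty)\Big).\end{aligned}\tag{3}$$
This function is symmetric and vanishes on the diagonal. For $(\phi,\xi)\in X_t$ it simplifies to
$$f_s\big((\phi,\xi),(y,x)\big)=\begin{cases}\xi(y)+x(\phi+y+g_ty),&y\notin K_t,\\ x(\pi_y(\phi)+y)+\sigma_s(y,\phi),&y\in K_t.\end{cases}\tag{4}$$

**Lemma 2.** *The matrix $H_s=((-1)^{f_s(u,u')})$ is a Hadamard matrix, and $G_s$ is strongly regular with the parameters in Theorem 1.*

*Proof.* Let $H^\circ$ be the $\pm1$ matrix given by the first line of (3). In the inner product of rows $(y_1,x_1)$ and $(y_2,x_2)$, the sum over $x'$ vanishes unless $y_1=y_2$. In that case the sum over $y'$ vanishes unless $x_1=x_2$. So $H^\circ$ is Hadamard. Only the fibre of a row contributes to its sum, since $\pi_{y'}(y)=y'$ exactly when $y=y'$. So all row sums equal $q$.

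Multiply each row of $H^\circ$ indexed by $X_t$ entrywise by the vector $(y,x)\mapsto(-1)^{x(g_ty)}$. These new rows are mutually orthogonal. We claim that they lie in the real span of the old rows indexed by $X_t$.

On the columns with $g_ty=p$, the new row $(\phi,\xi)$ equals the old row $(\phi+p,\xi)$, by (4). The indicator of $g_ty=p$ is a real combination of the characters $(-1)^{\eta(y)}$ with $\eta\in R_t$. Multiplying by such a character sends the old row $(\phi,\xi)$ to the old row $(\phi,\xi+\eta)$. This proves the claim.

So the matrix with all rows modified is $OH^\circ$, where $O$ is orthogonal, has one block for each $X_t$, and is the identity elsewhere. The columns in $\bigcup_tX_t$ are unchanged, because every $g_t$ vanishes on $P$. By symmetry of $H^\circ$, it follows that $H_s=OH^\circ O^{\mathsf T}$.

The block of $H^\circ$ on $X_t\times X_t$ is all ones and is unchanged, so $O$ fixes the all-ones vector. Hence $H_s$ is a symmetric Hadamard matrix with unit diagonal and row sums $q$. With $J$ the all-ones matrix, the adjacency matrix $A=(J-H_s)/2$ satisfies $A^2=\frac n4I+\frac{n-2q}4J$. This gives the parameters. ∎

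**Lemma 3.** *Let $1\le|\bar v|\le\ell$ and $h\in\{1,2\}$. In $G_0$, some switching set contains no entry of $\bar v$ and is disjoint from $Q^h_{v_1}$.*

*Proof.* Write $v_1=(y,x)$ and $z=z(y)$. Choose $i$ so that no switching set with second index $i$ contains an entry of $\bar v$. Choose a hyperplane $W$ of the copy of $Z$ in $P_z$ on which $x$ vanishes. For $t=(z,i,W,e)$ and $(\phi,\xi)\in X_t$, equation (4) gives
$$f_0\big((\phi,\xi),v_1\big)=x(\psi_{i,W}+e+y)+[e=0]+\epsilon(\phi,y).$$
The last term is the same for all nonzero $\phi\in P_z$. So $f_0(\cdot,v_1)$ is constant on each of these four sets $X_t$, and the four constants sum to $1$. One set therefore lies in $Q^1_{v_1}$ and another in $Q^2_{v_1}$. ∎

## Appendix B: The graphs are not isomorphic

Call $y$ and its fibre *ordinary* if $y\notin E$. For ordinary $y,y'$, equation (3) reads
$$f_s\big((y,x),(y',x')\big)=(x+x')(y+y')+\tau(y,y'). \tag{5}$$
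The same formula holds if $y'$ is ordinary and $y$ is some $a_j$ or $b_j$.

Call $(u_1,\dots,u_4)$ *closed* in $G_s$ if $\big|\sum_w\prod_iH_s(u_i,w)\big|>3n/4$. For fixed $u_1,u_2,u_3$, the squares of these sums over all $u_4$ add up to $n^2$. So three nodes have at most one closed completion.

**Lemma 4.** *The function $\tau$ can be chosen so that the following hold.*

- *(i) In both graphs, every closed quadruple has an even number of entries in each ordinary fibre.*
- *(ii) There are no $Y'\subseteq Y\setminus E$, injection $\alpha:Y'\to Y\setminus E$ moving at least $q/20$ elements, and map $\xi:Y'\to Y^*$ such that $\tau(\alpha y,\alpha y')+\tau(y,y')=(\xi_y+\xi_{y'})(\alpha y+\alpha y')$ for all $y,y'\in Y'$.*

*Proof.* Choose the free bits of $\tau$ uniformly and independently.

(i) Fix a quadruple with an odd number of entries in an ordinary fibre $y$. Condition on all bits except the $\tau(y,y')$ for which $y'$ is ordinary and its fibre contains no entry. Each such fibre contributes to the sum an independent random sign times a fixed number of absolute value at most $q$. The other fibres contribute at most $(|E|+4)q\le n/4$. By Hoeffding's inequality, the quadruple is closed with probability at most $2e^{-q/8}$. There are $q^8$ quadruples in each graph.

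(ii) There are at most $(q+1)^qq^q$ choices of $(Y',\alpha,\xi)$. For each choice, $\Omega(q^2)$ of the equations involve two different bits of $\tau$, and each bit occurs in at most two equations. So at least a third of these equations involve disjoint pairs of bits. They all hold with probability $2^{-\Omega(q^2)}$.

Both union bounds tend to zero. ∎

For a bilinear form $M$ on $Y$, we write $My=M(y,\cdot)$. We also regard $M$ as a linear functional on $Y_A\otimes Y_B$.

**Lemma 5.** *$G_0\not\cong G_1$.*

*Proof.* Suppose that $F:G_0\to G_1$ is an isomorphism.

*Step 1: $F$ fixes most fibres.* Write $u\approx u'$ if at least $n/2$ nodes $w$ extend to a closed quadruple $(u,u',w,w')$.

Let $u=(y,x)$ and $u'=(y,x')$ with $y$ ordinary, and let $w=(y'',x'')$ with $y''$ ordinary. Take $w'=(y'',x''+x+x')$. By (5), the product of the four rows is constant on the ordinary fibres, so the quadruple is closed. Hence $u\approx u'$.

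If instead $u'$ lies outside the fibre of $u$, then Lemma 4(i) puts $w$ or $w'$ in that fibre. This leaves at most $2q$ choices of $w$. So the ordinary fibres are connected components of $\approx$ in both graphs.

It follows that $F$ maps all but at most $|E|$ ordinary fibres onto ordinary fibres. On these, write $F(y,0)=(\alpha y,\xi_y)$. Equation (5) gives the identity in Lemma 4(ii). Therefore $F$ fixes setwise the fibres over a set $Y_0\subseteq Y\setminus E$ with $|Y_0|\ge0.9q$.

*Step 2: $F$ is affine on these fibres.* For $y\in Y_0$, write $F(y,x)=(y,x+\xi_{y,x})$. By (5), $(\xi_{y,x}+\xi_{y',x'})(y+y')=0$ for $y,y'\in Y_0$. The vectors $y+y'$ with $y'\in Y_0$ span $Y$, so $\xi_{y,x}=\xi_y$ does not depend on $x$.

Take an affine basis $y_0,\dots,y_d$ of $Y$ inside $Y_0$. Let $y\mapsto My+\eta$ be the affine map that agrees with $\xi$ on it. Then $M(y_i+y_j,y_i+y_j)=0$ for all $i,j$, so $M$ is alternating. For $y\in Y_0$, the functional $\xi_y+My+\eta$ now vanishes on every $y+y_i$, and is therefore zero. Thus
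$$F(y,x)=(y,x+My+\eta)\qquad(y\in Y_0). \tag{6}$$

*Step 3: $M(\omega)=1$.* Distinct rows of $H_1$ agree in exactly half of their positions. So a node is determined by its adjacencies to the fibres over $Y_0$. Since (5) also covers $y=a_j$ and $y=b_j$, formula (6) holds on their fibres too.

Apply (3) to the pair $(a_j,0),(b_j,0)$ and to its image. This gives $M(a_j,b_j)+\eta(b_j)=[j=1]$. Sum over $j$, and use (2) and $\sum_jb_j=0$, to get $M(\omega)=1$.

*Step 4: $M(\omega)=0$.* Fix $t$ and $\phi\in\Phi_t$, and let $F(\phi,0)=(\phi',\xi')$. Remove $K_t$ from $Y_0$. If $\phi'$ is a nonzero element of some $P_{z'}$, also remove $K_{z'}$. The remaining set $Y_1$ has more than $3q/4$ elements, and $\pi_y(\phi')=\phi'$ for $y\in Y_1$. For such $y$ and all $x$,
$$f_0\big((\phi,0),(y,x)\big)=f_1\big((\phi',\xi'),(y,x+My+\eta)\big).$$
Comparing linear parts in $x$ gives $\phi+g_ty=\phi'+g'y$ on $Y_1$. Here $g'=g_{t'}$ if $(\phi',\xi')$ lies in some $X_{t'}$, and $g'=0$ otherwise. Affine maps that agree on more than half of $Y$ are equal. So $\phi'=\phi$ and $(\phi',\xi')\in X_t$.

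Setting $x=0$ and using (4) gives
$$\xi'(y)+(My+\eta)(\phi+y+g_ty)=0\qquad(y\in Y_1).$$
A Boolean function of degree at most two that vanishes on more than three quarters of $Y$ is zero. Hence its polar form $M(y,g_ty')+M(y',g_ty)$ is zero, and so $M(\omega_t)=0$. Summing over $t$ contradicts Step 3. ∎

## Appendix C: The test does not distinguish the graphs

### C.1 Candidate isomorphisms

Let $\Theta_t^0=P_t\otimes(K_t\cap Y_B)$. Let $\Theta_t$ be spanned by $\Theta_t^0$ and the tensors $g_tb\otimes b'+g_tb'\otimes b$ with $b,b'\in Y_B$. Put $\Theta^0=\bigoplus_t\Theta^0_t$ and $\Theta=\bigoplus_t\Theta_t$. Note that $\omega\in\Theta$.

Let $\Gamma$ be the space of alternating forms $M$ on $Y$ with $M(Y_A,Y_A)=0$ and $M(P_t,K_t)=0$ for all $t$. For $M\in\Gamma$, define a map $F_M:V\to V$ as follows.

- Outside the switching sets, $F_M(y,x)=(y,x+My)$.
- Suppose $M(\Theta_t)=0$. Then $\lambda_t(y)=M(g_ty,y)$ has zero polar form and vanishes on $K_t$, so $\lambda_t\in R_t$. On $X_t$, put $F_M(\phi,\xi)=(\phi,\xi+M\phi+\lambda_t)$.
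- If $M(\Theta_t)\ne0$, let $F_M$ be the identity on $X_t$.

A *cell* is a switching set, or a fibre with the switching sets removed. Since $M\phi\in R_t$ for $\phi\in\Phi_t$, the map $F_M$ permutes each cell.

**Lemma 6.** *Let $M\in\Gamma$, $u=(y,x)$ and $u'=(y',x')$. Suppose that $M(a_j,b_j)=[j=1]$ whenever $a_j\in\{y,y'\}$, and that $M(\Theta_t)=0$ whenever $X_t$ meets $\{u,u'\}$. Then $f_1(F_Mu,F_Mu')=f_0(u,u')$.*

*Proof.* As $M$ is alternating, the shifts by $My$ and $My'$ change the first line of (3) by
$$M(y,\pi_y(y')+y')+M(y',\pi_{y'}(y)+y).$$
The permutations $\kappa_z$ contribute nothing, because $M(K_z,P_z)=0$. The transpositions contribute $M(a_j,b_j)$ exactly when $\{y,y'\}$ is $\{a_j,0\}$ or $\{a_j,b_j\}$. This cancels $\sigma_0+\sigma_1$.

If $u\in X_t$, the extra shift by $\lambda_t$ adds $\lambda_t(y')$ to the first line of (3). The second line changes by $M(y',g_ty')=\lambda_t(y')$, and the two changes cancel. The same argument applies to $u'$. ∎

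### C.2 Visible equations

The *support* of a node $(y,x)$ is $P_t$ if the node lies in $X_t$, and $\langle y\rangle$ otherwise. Let $U(\bar v)$ be the sum of the supports of the entries of $\bar v$. Then $F_M\bar v$ depends only on the restriction of $M$ to $U(\bar v)\times Y$.

For a subspace $U\le Y$, let $U_A=U\cap Y_A$, and let $U_B$ be the projection of $U$ to $Y_B$. Thus $\dim U=\dim U_A+\dim U_B$. Put
$$L(U)=\Theta^0+U_A\otimes Y_B+Y_A\otimes U_B .$$

An *equation* is a pair $\mathsf e=(T,\theta)$ with $T\subseteq\{1,\dots,m\}$ and $\theta\in\Theta$. Its *left side* is
$$\Lambda(\mathsf e)=\sum_{j\in T}a_j\otimes b_j+\theta,$$
and $M$ *satisfies* it if $M(\Lambda(\mathsf e))=[1\in T]$. Equations form a vector space, with symmetric difference in the first coordinate. By (2), the equation $\mathsf e_*=(\{1,\dots,m\},\omega)$ reads $0=1$.

An equation is *short* if $|T|<m/2$. It is *visible from* $\bar v$ if $\Lambda(\mathsf e)\in L(U(\bar v))$. We call $M\in\Gamma$ *consistent for* $\bar v$ if it satisfies all short equations visible from $\bar v$.

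**Lemma 7.** *If $|\bar v|\le k$ and $(T,\theta)$ is visible from $\bar v$, then $\min(|T|,m-|T|)\le|\bar v|$. Hence the short equations visible from $\bar v$ form a vector space, and every other visible equation is the sum of one of them and $\mathsf e_*$.*

*Proof.* Put $U=U(\bar v)$ and reduce modulo $P$. The left side becomes $\sum_{j\in T}\bar a_j\otimes b_j$. Its rank is at most
$$\dim\big((U_A+P)/P\big)+\dim U_B=\dim\big((U+P)/P\big)\le|\bar v|.$$
Replacing $T$ by its complement does not change this tensor, so assume $|T|\le m/2$. By (1), $|T|<m_0$. The rank is then exactly $|T|$. The last sentence follows because $2k<m/2$. ∎

**Lemma 8.** *Let $U\le Y$, let $\mathcal D$ be a vector space of equations, and let $\rho:\mathcal D\to\mathbb F_2$ be linear. Suppose that $M\in\Gamma$ has $M(\Lambda(\mathsf e))=\rho(\mathsf e)$ for all $\mathsf e\in\mathcal D$ with $\Lambda(\mathsf e)\in L(U)$. Then some $M'\in\Gamma$ agrees with $M$ on $U\times Y$ and has $M'(\Lambda(\mathsf e))=\rho(\mathsf e)$ for all $\mathsf e\in\mathcal D$.*

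*Proof.* By the hypothesis, there is a functional $B$ on $Y_A\otimes Y_B$ that vanishes on $L(U)$ and satisfies $B(\Lambda(\mathsf e))=\rho(\mathsf e)+M(\Lambda(\mathsf e))$ on $\mathcal D$. Choose a linear projection $\gamma:Y\to Y_A$ with $\gamma(U)\subseteq U_A$. Writing $y_B$ for the $Y_B$-component of $y$, put
$$M''(y,y')=B(\gamma y\otimes y'_B)+B(\gamma y'\otimes y_B).$$
This form lies in $\Gamma$, vanishes on $U\times Y$, and equals $B$ on $Y_A\otimes Y_B$. Take $M'=M+M''$. ∎

### C.3 Hiding the contradiction in one switching set

The next lemma is the key to rule (c). The functional $\delta$ is chosen once and works for all nodes $u$.

**Lemma 9.** *Let $|\bar v|\le\ell$, and suppose that $X_t$ contains no entry of $\bar v$. Then there is a linear functional $\delta$ on $\Theta$ such that:*

- *(i) $\delta(\Theta_{t'})=0$ for $t'\ne t$, and $\delta(\omega)=1$;*
- *(ii) for every $u\notin X_t$, every short equation $(T,\theta)$ visible from $(\bar v,u)$ has $\delta(\theta)=0$.*

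*Proof.* Let $P'=\bigoplus_{t'\ne t}P_{t'}$ and $U=P'+U(\bar v)$. Then $\dim(U_A/P')+\dim U_B\le\ell$.

*Closing the roots.* For $|T|\le m_0$, define
$$\nu(T)=2|T|-\operatorname{rank}\big(\{a_j\}_{j\in T}\bmod (U_A+P)\big)-\operatorname{rank}\big(\{b_j\}_{j\in T}\bmod U_B\big).$$
Independence of the $\bar a_j$ and of the $b_j$ gives $0\le\nu(T)\le\ell$. Choose $T_0$ with $|T_0|\le m_0$ that maximizes $3\nu(T_0)-|T_0|$. Comparison with the empty set gives $|T_0|\le3\ell$. Put
$$D_A=U_A+\langle a_j\mid j\in T_0\rangle,\qquad D_B=U_B+\langle b_j\mid j\in T_0\rangle .$$

*Defining $\delta$.* Let $\mathrm{pr}:P\to V_t$ be a linear projection that vanishes on $P'$. The subspace
$$D=\mathrm{pr}(P\cap D_A)+g_t(D_B)\le V_t$$
has dimension at most $\ell+2|T_0|\le7\ell$. The map $\mathrm{pr}\otimes g_t$ induces a map
$$\Pi:P\otimes Y_B\to(V_t/D)\otimes(V_t/D).$$
It vanishes on $\Theta^0$ and on $\Theta_{t'}$ for $t'\neq t$. Every element of $\Pi(\Theta)$ is an alternating matrix, and so has even rank.

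The tensor $(\mathrm{pr}\otimes g_t)(\omega)$ has rank $r$. Hence $\Pi(\omega)$ has rank at least $r-14\ell>0$. Let $\delta$ be $\Pi$ followed by a functional that equals $1$ on $\Pi(\omega)$. This gives (i).

*Proof of (ii).* Let $(T,\theta)$ be short and visible from $(\bar v,u)$. By Lemma 7, $|T|\le\ell+1$. Adding the support of $u$ to $U$ raises $\dim U_A+\dim U_B$ by at most one. Change $\theta$ by an element of $\Theta^0$, which does not affect $\delta(\theta)$. With $T'=T\setminus T_0$, we may then assume that
$$\sum_{j\in T'}a_j\otimes b_j+\theta\quad\text{has rank at most one in }(Y_A/D_A)\otimes(Y_B/D_B). \tag{7}$$

Let $r_a$ be the rank of $\{a_j\}_{j\in T'}$ modulo $D_A+P$, and let $r_b$ be the rank of $\{b_j\}_{j\in T'}$ modulo $D_B$. We have $|T_0\cup T'|\le4\ell+1\le m_0$. So the choice of $T_0$ gives
$$2|T'|-r_a-r_b=\nu(T_0\cup T')-\nu(T_0)\le|T'|/3 .$$
Reduce (7) further modulo $P$, which removes $\theta$. By Sylvester's rank inequality, the result has rank at least $r_a+r_b-|T'|\ge2|T'|/3$. Therefore $|T'|\le1$. If $T'=\{j\}$, then $r_a=1$, that is, $a_j\notin D_A+P$.

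In either case, $P/(P\cap D_A)$ embeds in $Y_A/(D_A+\langle a_j\mid j\in T'\rangle)$. So (7) shows that $\theta$ has rank at most one in $\big(P/(P\cap D_A)\big)\otimes(Y_B/D_B)$. The map $\Pi$ factors through this space, one tensor factor at a time. Hence $\Pi(\theta)$ has rank at most one. Its rank is even, so $\Pi(\theta)=0$. ∎

### C.4 Proof of Theorem 1

By Lemmas 2 and 5, it remains to show that the test fails. For a tuple $\bar v$ in $G_0$ and a tuple $\bar w$ in $G_1$, both of length at most $k$, write $\bar v\sim\bar w$ if $\bar w=F_M\bar v$ for some $M$ consistent for $\bar v$.

By Lemma 7, a short equation visible from the empty tuple has $T=\emptyset$. So $M=0$ is consistent for it, and the two empty tuples are related. We show by induction on $i$ that $\bar v\sim\bar w$ implies $\chi_i(\bar v)=\chi_i(\bar w)$. Let $M$ witness $\bar v\sim\bar w$.

*Initial colors.* If an entry of $\bar v$ lies in the fibre of $a_j$, then $(\{j\},0)$ is visible. If an entry lies in $X_t$, then $(\emptyset,\theta)$ is visible for all $\theta\in\Theta_t$. Thus Lemma 6 applies to every pair of entries. Since $F_M$ is a bijection, the patterns agree.

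*Rule (a).* The form $M$ is also consistent for every tuple formed from entries of $\bar v$.

*Rule (b).* Let $|\bar v|<k$ and fix a cell. All nodes $u$ in it have the same support, so the short equations visible from $(\bar v,u)$ do not depend on $u$. They form a vector space $\mathcal D$ by Lemma 7.

Apply Lemma 8 with $U=U(\bar v)$ and $\rho(T,\theta)=[1\in T]$. We get a form $M'$ with $F_{M'}\bar v=\bar w$ that is consistent for $(\bar v,u)$ for all $u$ in the cell. Use $F_{M'}$ on this cell. Doing this for every cell gives a bijection $u\mapsto u'$ of $V$ with $(\bar v,u)\sim(\bar w,u')$. By induction, the two multisets agree.

*Rule (c).* Let $1\le|\bar v|\le\ell$ and $h\in\{1,2\}$; all later hops are empty. Take $X_t$ from Lemma 3 and $\delta$ from Lemma 9. On the space of all equations, define
$$\rho(T,\theta)=[1\in T]+\delta(\theta).$$
Then $\rho(\mathsf e_*)=0=M(\Lambda(\mathsf e_*))$. A short equation visible from $\bar v$ is visible from $(\bar v,v_1)$, so it has $\delta(\theta)=0$. By Lemma 7, $M\circ\Lambda=\rho$ on all equations visible from $\bar v$.

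Lemma 8 now gives $M'\in\Gamma$ with $F_{M'}\bar v=\bar w$ and $M'\circ\Lambda=\rho$ on all equations. In particular, $M'(a_j,b_j)=[j=1]$ for all $j$, and $M'(\Theta_{t'})=0$ for all $t'\ne t$. By Lemma 6,
$$F_{M'}:G_0-X_t\longrightarrow G_1-X_t$$
is an isomorphism.

The set $X_t$ avoids $v_1$ and $Q^h_{v_1}$. So $F_{M'}$ maps $Q^h_{v_1}$ into $Q^h_{w_1}$, and it maps onto this set because the sizes agree. By Lemma 9(ii), $M'$ is consistent for $(\bar v,u)$ for every $u\notin X_t$. By induction, $F_{M'}$ preserves the labels $\chi_i(\bar v,u)$. The labeled peripheral subgraphs are therefore isomorphic.

This completes the induction. The empty tuples have the same color in every round. ∎

## Appendix D: Proof of Theorem 2

The notation here is independent of Appendices A–C, and all functions are real-valued. Complementation only renames patterns. So we may assume that $\Delta\le(n-1)/2$ and $S=Q^2_v$. Let $A$ be the adjacency matrix, and let $N(x)$ and $N[x]$ be the open and closed neighborhoods of $x$.

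### D.1 Parameter estimates

Put $a=\Delta-1-\lambda$, so that $|N[x]\setminus N[y]|=a$ for adjacent $x,y$. The identity $\mu(n-1-\Delta)=\Delta a$ gives $\mu\le a$.

Take an induced path $x,z,y$. Each node of $N(x)\setminus N(y)$ lies in $N[x]\setminus N[z]$ or in $(N[z]\setminus N[y])\setminus\{x\}$. So $\Delta-\mu\le2a-1$. In the complement, this inequality reads $a\le2(\Delta-\mu)-1$. Therefore
$$3a>\Delta,\qquad\mu\le2\Delta/3,\qquad\bar\mu=\frac{(n-1-\Delta)(\Delta-\mu)}{\Delta}\ge\frac\mu3, \tag{8}$$
where $\bar\mu$ is the corresponding parameter of the complement.

Let $\alpha>0>-\beta$ be the two nontrivial eigenvalues. We use the standard identities [15]
$$\alpha\beta=\Delta-\mu,\qquad\alpha-\beta=\lambda-\mu,\qquad(\alpha+1)(\beta-1)=a.$$
Neumaier [14] proved that a primitive strongly regular graph with integral $\beta$ has $\mu\le\beta^3(2\beta-3)$. If $\beta$ is not an integer, the graph is a conference graph [15], and then $\mu\le\beta^2$. So $\mu\le2\beta^4$ in all cases. For the complement we get $\bar\mu\le2(\alpha+1)^4$. With (8) and the identities, this gives $\alpha,\beta\le3\Delta\mu^{-1/4}$.

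Let $\rho_x$ be the row of $A$ at $x$ minus the constant $\Delta/n$. Then $\|\rho_x\|^2\le\Delta$. Also $\mu n-\Delta^2=\mu-\Delta+\Delta(\beta-\alpha)\le\Delta\beta$. Hence, for $x\ne y$,
$$\langle\rho_x,\rho_y\rangle\le\max(\lambda,\mu)-\Delta^2/n\le\alpha+\beta\le6\Delta\mu^{-1/4}. \tag{9}$$

### D.2 Expressing every node

An *expression of order $j$* is a formal real combination of functions
$$x\mapsto\#\{\bar x\in V^i\mid(\bar u,\bar x,x)\text{ has a given pattern}\},$$
where $\bar u$ is a tuple from $S\cup\{v,w\}$ and $|\bar u|+i\le j$. Multiplying two expressions adds their orders, and applying $A$ adds one to the order. Call a function *expressible* if it equals, on $G$, an expression whose order is bounded by an absolute constant. We show that every node indicator is expressible for a suitable $w$. This is clear for nodes in $S\cup\{v\}$.

Call two nodes of $N(v)$ *twins* if they have the same neighbors in $S$.

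**Lemma 10.** *The indicator of every twin class is expressible without using $w$.*

*Proof.* For $p\in N(v)$, let $\rho'_p$ equal $\rho_p$ on $S$ and zero elsewhere. The node $p$ has $a$ neighbors in $S$, so $\|\rho_p'\|^2\ge a/4\ge\Delta/12$. Put
$$f_p(x)=\langle\rho'_p,\rho_x\rangle/\|\rho'_p\|^2 .$$
This is an affine function of the entries $A(u,x)$ with $u\in S$, and $f_p(p)=1$.

Suppose that $f_p\ge\gamma>0$ on $i$ nodes, or that $f_p\le-\gamma$ on $i$ nodes. Sum their vectors $\rho_x$, and apply the Cauchy–Schwarz inequality and (9). This gives $\gamma^2\le12/i+72\mu^{-1/4}$. So, for $i\le\mu$, the $i$-th largest value of $f_p^2$ is at most
$$24/i+72\mu^{-1/4}\le96\,i^{-1/4}.$$
Fix an absolute constant $i_0$ with $96^5\sum_{i>i_0}i^{-5/4}<1$.

Fix $u\in S$, and let $X$ contain one node from each twin class in $N(u)\cap N(v)$. Then $|X|\le\mu$. For $p\in X$, consider the at most $i_0$ nodes of $X$ with the largest values of $|f_p|$. For each such node $x\neq p$, multiply $f_p^{10}$ by a factor $A(u',\cdot)$ or $1-A(u',\cdot)$, with $u'\in S$, that is $1$ at $p$ and $0$ at $x$. Call the product $g_p$.

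The matrix $(g_p(x))_{p,x\in X}$ has unit diagonal, and its off-diagonal absolute row sums are less than $1$. So it is invertible. The functions $g_p$ are constant on twin classes. Hence suitable combinations of the $g_p$, multiplied by $A(u,\cdot)A(v,\cdot)$, are the indicators of these classes. Every twin class arises for some $u$, because $a\ge1$. ∎

If there are no distinct twins, take $w=v$. Otherwise, let $p,p'$ be distinct twins. They have at least $a+1>\mu$ common neighbors, so they are adjacent.

Put $D_p=N[v]\setminus N[p]$, a subset of $N(v)$ of size $a$. The set $N[p']\setminus N[p]$ also has size $a$, and it avoids $S$, so it equals $D_p$. Thus $D_p$ and $D_{p'}$ are disjoint, and each of their nodes is adjacent to exactly one of $p,p'$. Since $3a>\Delta$, twin classes have at most two nodes.

Choose a twin pair $\{w,w'\}$. Both of its node indicators are expressible. Let $x\in D_w$, and suppose that $x$ has a twin $x'\neq x$. Then $w\in D_x$, so $w$ is adjacent to $x'$ but not to $x$. The class indicator and adjacency to $w$ therefore express $x$. If $x$ has no twin, Lemma 10 already expresses it. The same holds for $D_{w'}$, so all $2a$ nodes of $D_w\cup D_{w'}$ are expressible.

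For any twin pair $\{p,p'\}$, the set $D_p\cup D_{p'}$ meets $D_w\cup D_{w'}$, because $4a>\Delta$. Adjacency to a node in the intersection separates $p$ from $p'$. So every node indicator is expressible.

### D.3 Extending the map

Let $\iota$ be a map as in Theorem 2. Replacing $\bar u$ by $\iota(\bar u)$ evaluates each expression on $G'$, and this evaluation commutes with products and with applying the adjacency matrix. For an expression of order less than $c$, its sum over all nodes is determined by $c$-profiles. So the sum is the same in $G$ and $G'$.

For each node $p$ of $G$, take an expression for its indicator, and let $e_p$ be its value on $G'$. For $p\in S\cup\{v,w\}$, use the expression $[x=p]$. If $c$ is a large enough absolute constant, then
$$\sum_x\big(e_p(x)^2-e_p(x)\big)^2=0,\qquad\sum_xe_p(x)=1 .$$
So $e_p$ is the indicator of a single node $F(p)$ of $G'$. Let $A'$ be the adjacency matrix of $G'$. For $p\ne p'$, we also have
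$$\sum_xe_p(x)e_{p'}(x)=0,\qquad\sum_xe_p(x)\,(A'e_{p'})(x)=A(p,p').$$
Thus $F$ is injective and preserves both adjacency and non-adjacency. Summing the constant expression $1$ shows that $G'$ has $n$ nodes. Hence $F$ is an isomorphism that extends $\iota$. ∎
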